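# Consistency of the Median Model without Posterior Concentration in Bayesian Constrained Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farcomeni (2007) studied the median model of stochastic search variable selection under grouping, hierarchical and anti-hierarchical constraints, for a fixed number $p$ of variables. In high dimensions, consistency of the median model is usually deduced from concentration of the posterior on the true model. We show that concentration is not needed. For Gaussian errors and a spike wider than the noise, we give a finite-sample bound for all inclusion probabilities at once, under conditions on sparsity, signal strength, the design and the prior.

Let $m$ be minus the log prior probability of the empty model. Consider a fixed slab and a well-conditioned Gaussian design, with $p$ polynomial in $n$ and $p/n$ bounded away from one. With a suitable spike, the median model recovers sparse coefficients of order $\sqrt{\log n/n}$ when $\limsup m/(n\log n)<1/2$. Without constraints, and with independent and identical priors, the posterior probability of the true model already vanishes when $m\gg\sqrt n$. A converse for independent Gaussian predictors, independent priors and no anti-hierarchical constraints shows that no choice of spike improves the constant $1/2$.

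**Keywords:** Constraints, inclusion probabilities, log-concavity, median model, variable selection

## 1 Introduction

Suppose a response $Y$ is regressed on $p$ variables, and only some subsets of them are meaningful models. The dummies of a factor enter together (*grouping*), an interaction requires its main effects (*hierarchy*), and some variables rule each other out (*anti-hierarchy*). Priors for such related predictors go back to Chipman (1996). Farcomeni (2007, 2010) built all three kinds of constraint into the prior of George and McCulloch (1993), where a coefficient has a small variance $\tau_0^2$ (the spike) if excluded and a large variance $\tau_1^2$ (the slab) if included.

Theorem 1 of Farcomeni (2007) concerns fixed $p$, with $X'X/n$ converging to a positive definite matrix. It imposes a sign condition that links the prior correlation to the unknown coefficients. It states that the median model of Barbieri and Berger (2004) is consistent, and that the true model $M_0$ has posterior probability tending to one if $\tau_0\to0$. The first statement needs an additional lower bound on the signal. Indeed, under a fixed prior with inclusion probability $1/2$, a coefficient equal to $\tau_0$ is eventually discarded (Narisetty and He, 2014, Section 3.1).

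The second statement has since been carried to high dimensions for various priors. Narisetty and He (2014) allow $\log p=o(n)$, using a narrow spike ($n\tau_0^2\to0$), a slab that grows with $p$, and inclusion probabilities of order $1/p$. Further results are in Castillo *et al.* (2015), Yang *et al.* (2016), Rossell (2022) and, for groups, Yang and Narisetty (2020). The general treatment of Jiang and Sun (2019) assumes that the empty model has prior probability of order one.

In all the high-dimensional results for non-orthogonal designs that we know of, consistency of the median model is a corollary of $\Pr(M_0\mid Y)\to1$. With ordinary slabs of fixed width and a fixed inclusion probability, that route ends near $p=\sqrt n$ (Johnson and Rossell, 2012; Moreno *et al.*, 2015). With a narrow spike the median model itself fails beyond that point (Narisetty and He, 2014, Section 3.3).

The goal of this paper is to analyse the median model directly when the spike is wider than the noise. Under conditions (C1)–(C4) below, we bound its error probability for deterministic designs, possibly with $p>n$. All three kinds of constraint are allowed, the error variance is unknown, model size is not capped, and there is no sign condition. The bound holds in a large range where $\Pr(M_0\mid Y)\to0$. For a class of Gaussian designs and priors we find the end of that range, with its exact constant.

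The difficulty is that the posterior is then spread over very many models, whose weights depend on the noise. We avoid a union bound over these models by drawing one from the posterior and studying the noise given the draw. After the signal is factored out, this conditional law is symmetric and strongly log-concave, whatever the constraints.

Section 2 describes the model. Section 3 states the main theorem, and Section 4 gives the threshold for Gaussian designs. Proofs are in the appendices.

## 2 A Bayesian model with constraints

### 2.1 Constraint specification

A model is a set $\gamma\subseteq\{1,\dots,p\}$, and $|\gamma|$ is its number of variables. The variables are partitioned into groups $G_1,\dots,G_g$. Group $k$ has a set $F_k$ of *fathers* and a set $E_k$ of groups that exclude it. These are disjoint subsets of $\{1,\dots,k-1\}$, so the following recursion is well defined.

Draw independent $\eta_k\sim\text{Bernoulli}(w_k)$, with $0<w_k<1$. Include $G_k$ if and only if $\eta_k=1$, all groups in $F_k$ are included, and no group in $E_k$ is included. This is Farcomeni's parameterization, written for groups. Let $\pi$ be the resulting law of $\gamma$, and put $o_k=w_k/(1-w_k)$.

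**Definition 1.** *Groups $i$ and $k$ are* **rivals** *if $i\in E_k$ or $k\in E_i$. A* **root** *is a group without fathers. A model is* **admissible** *if it is a union of groups, contains the fathers of each of its groups, and contains no two rivals.*

The admissible models are those with $\pi(\gamma)>0$, and they are closed under intersection. We measure the size of the model space by
$$m=-\log\pi(\emptyset)=\sum_{k\text{ root}}\log\frac1{1-w_k}.$$
Without constraints and with small $w_k$, this is close to the prior mean of $|\gamma|$.

### 2.2 The model

The posterior is computed from
$$Y\mid\beta,\sigma^2\sim N(X\beta,\sigma^2I_n),\qquad \beta\mid\gamma\sim N(0,\Gamma R\Gamma),\qquad\gamma\sim\pi. \tag{1}$$
Here $R$ is a positive definite correlation matrix, and $\Gamma$ is diagonal with entries $\tau_1$ on $\gamma$ and $\tau_0<\tau_1$ elsewhere. The variance $\sigma^2$ has a fixed inverse gamma prior, independent of $(\beta,\gamma)$. We use the same $\tau_0,\tau_1$ for all variables and no separate intercept. Variable-specific scales with a common ratio reduce to this case by rescaling columns.

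The data follow $Y\sim N(X\beta^*,\sigma_*^2I_n)$ with $\sigma_*>0$ fixed, and $\mathbb P,\mathbb E$ refer to this law. We assume that some admissible model contains the support of $\beta^*$. The true model $M_0$ is the smallest such model, and $s=|M_0|$. The median model is
$$M_{me}=\{j:\Pr(j\in\gamma\mid Y)>1/2\}.$$

**Remark 1.** The median model is always admissible, so this need not be assumed. Inclusion probabilities are equal within a group, are no larger for a group than for its father, and sum to at most one for two rivals. This is the familiar closure of two-literal clauses under majority (Schaefer, 1978).

## 3 Frequentist properties

Let $r\ge1$ be the rank of $X$, and $\lambda$ the smallest non-zero eigenvalue of $X'X$. Let $P$ be the orthogonal projection of $\mathbb R^p$ onto the row space of $X$. Define
$$H=\frac prP,\qquad v=\frac pr\,\tau_0^2,\qquad\rho=\frac{\sqrt v}{\tau_1}.$$
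If $X$ has full column rank, then $H=I$ and $\rho=\tau_0/\tau_1$. In general $\tau_0/\tau_1\le\rho$. The cost of the true model is described by
$$\ell_0=\max_{G_k\subseteq M_0}\Big\{\log\frac1{w_k}+\sum_{i:\,k\in F_i}o_i\Big\},\qquad \ell=\ell_0+\log\frac{(s+1)\tau_1}{\tau_0},\qquad D=(s+1)\ell+\frac{\|\beta^*\|^2}{\tau_1^2},$$
with $\ell_0=0$ if $M_0$ is empty. Our conditions involve two constants, $b$ and $C_0$.

**(C1) Prior.** The eigenvalues of $R$ lie in $[1/b,b]$. For every $k$, we have $w_k\le1-1/b$, and the sum of $o_i$ over the rivals of $k$ is at most $b$.

**(C2) Design.** At least $n/b$ eigenvalues of $XX'$, zeros included, are at most $b\lambda$. There are integers $K\le J$, with $r/b\le J\le r$, such that
$$\lambda_{\min}(H_{AA})\ge1/b\ \text{ for }|A|\le K,\qquad \det H_{AA}\ge b^{-|A|}\ \text{ for }|A|\le J.$$

**(C3) Size of the truth.** We have $D\le bn$ and $\|(R^{-1}-I)\beta^*\|+\rho\|\beta^*\|\le b\tau_1$. Moreover, either $K=p$ or $C_0(D+m\sqrt\rho)\le K\log(1/\rho)$.

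**(C4) Signal.** For every admissible $\gamma\subsetneq M_0$, we have $\|\beta^*_{M_0\setminus\gamma}\|^2\ge C_0\,v\ell\,|M_0\setminus\gamma|$.

**Theorem 1.** *Fix $b\ge2$ and $0<\delta\le1/2$. There is a constant $C_0$, depending only on $b,\delta,\sigma_*$ and the prior of $\sigma^2$, with the following property. Assume (C1)–(C4), $\rho\le1/C_0$, $\lambda\tau_0^2\ge C_0$ and*
$$m\le(1-\delta)J\log(1/\rho). \tag{2}$$
*Then, for all $1\le q\le\lambda\tau_0^2/C_0$ and $t>0$,*
$$\mathbb P\Big(\max_j\big|\Pr(j\in\gamma\mid Y)-1_{j\in M_0}\big|>e^{-3n}+2t\Big)\le e^{-n}+\Big(\frac{C_0\rho}t\Big)^q\Big(1+\sum_kw_k^q\Big). \tag{3}$$
*In particular,*
$$\mathbb P(M_{me}\ne M_0)\le e^{-n}+(5C_0\rho)^q\Big(1+\sum_kw_k^q\Big). \tag{4}$$
*Further, if $\partial$ is the set of groups outside $M_0$ whose fathers all lie in $M_0$, then*
$$\mathbb E\{1-\Pr(M_0\mid Y)\}\le2e^{-n}+C_0\rho\Big(1+\sum_{k\in\partial}w_k\Big). \tag{5}$$

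*Proof.* See Appendix A. □

The exponent $q$ appears in (4) but not in (5). Multiplying the spike variance by a constant multiplies the available exponent by that constant. The next result shows that this difference between the two bounds is real.

**Proposition 1.** *Suppose there are no constraints, $R=I$, $w_k=w$, $s\le p/4$ and $0<\rho\le1$. Then $\Pr(M_0\mid Y)\le\exp(-pw\rho/12)$ for every $Y$.*

*Proof.* See Appendix C. □

In this setting, concentration on $M_0$ requires $pw\rho\to0$. Condition (2) allows $pw$ to be of order $J\log(1/\rho)$.

The conditions simplify when $X$ has full column rank and $p\le(1-1/b)n$. Then (C2) holds with $K=J=p$, however ill-conditioned $X$ is. Condition (2) holds for small $\rho$, because $m\le p\log b$. For $p>n$, conditions on the projection $P$ also arise in preconditioning and screening (Jia and Rohe, 2015; Wang and Leng, 2016). Note that (C4) allows zero coefficients inside $M_0$, for instance on the father of an active group.

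In the fixed-$p$ setting of Farcomeni (2007), (C1)–(C3) hold for large $n$ with some $b$, for every $R$ and all $w_k$. Conditions (C4) and (2) hold once $\tau_0$ is small enough for the given $\beta^*$. For such a fixed spike, (4) with $q$ of order $n$ gives an exponentially small error probability. If $\tau_0\to0$ with $\lambda\tau_0^2\ge C_0$, then (5) gives $\Pr(M_0\mid Y)\to1$. Theorem 1 does not cover narrower spikes. For fixed $p$ these are handled by a classical argument, which we record for completeness.

**Proposition 2.** *Let $p$, the constraints, $\beta^*$, $R$, $\tau_1$ and the $w_k$ be fixed, and let $X'X/n$ have a positive definite limit. If $\tau_0\to0$ at any rate, then $\Pr(M_0\mid Y)\to1$ in probability.*

*Proof.* See Appendix C. □

For an orthogonal design with known variance and no constraints, the effect of a wide spike can be read from the explicit threshold in Narisetty and He (2014, Section 3.3). It is related to the rescaling of Ishwaran and Rao (2005), which also makes the working noise exceed the true noise. Barbieri *et al.* (2021) study the median model under correlation from the point of view of prediction. To our knowledge, Theorem 1 is new for correlated designs even without constraints.

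## 4 Gaussian designs

In this section $X$ is random and independent of the errors, and $\mathbb P$ includes its law. Limits are taken as $n\to\infty$.

**Corollary 1.** *Let the rows of $X$ be independent $N(0,\Psi)$, with the eigenvalues of $\Psi$ bounded away from zero and infinity. Let $p\le n^{c_0}$ for a constant $c_0$, and let $p/n$ be bounded away from one. Let $\tau_1$ be fixed, let (C1) hold with a fixed $b$, and assume*
$$\ell_0=O(\log n),\quad s=o(n/\log n),\quad\|\beta^*\|^2=o(n),\quad\|(R^{-1}-I)\beta^*\|=O(1).$$
*If $\limsup m/(n\log n)<1/2$, there are constants $c_1,c_2$ such that the spike $\tau_0^2=c_1/\max(n,p)$ gives $\mathbb P(M_{me}=M_0)\to1$ whenever $\min_{j\in M_0}|\beta_j^*|\ge c_2\sqrt{\log n/n}$.*

*Proof.* See Appendix C. □

The next theorem shows that the constants in (2) and in Corollary 1 cannot be improved.

**Theorem 2.** *Let $X$ have independent $N(0,1)$ entries, with $\log p\le n$. Let $R=I$ and $w_k\le1/2$, and suppose there are no anti-hierarchical constraints. For fixed $b,\delta>0$, assume that $\tau_1\ge1/b$, $0\le\tau_0<\tau_1$, $\|\beta^*\|\le b\tau_1$, and that the prior mean of $|\gamma|$ is at most $bm$. If $m/n\to\infty$ and*
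$$m\ge(1+\delta)\,\frac n2\log\frac{n\tau_1^2}{1+p\tau_0^2}, \tag{6}$$
*then $\mathbb P(M_{me}=\emptyset)\to1$.*

*Proof.* See Appendix B. □

Condition (6) holds if $m\ge(1+\delta)n\log(1/\rho)$, and for these designs $J/n$ in (2) can be taken arbitrarily close to one (Lemma 5). For a fixed slab, (6) holds for every spike once $\liminf m/(n\log n)>1/2$. The reason for the threshold is that each extra variable costs a factor of about $\rho$ in marginal likelihood only until the model has $n$ variables.

**Example 1.** Arrange independent standard Gaussian variables in $N$ chains, each variable being the father of the next. Fix $\tau_1$ and $w_k=w\le1/2$, and take $R=I$. Let $p$ and $\beta^*\ne0$ be as in Corollary 1, with $\|\beta^*\|$ bounded. Then $m=N\log\{1/(1-w)\}$, and the prior mean of $|\gamma|$ is at most $2m$. Put
$$N^*=\frac{n\log n}{2\log\{1/(1-w)\}}.$$
A suitable spike makes the median model consistent if $\limsup N/N^*<1$. No spike does so if $\liminf N/N^*>1$. The lengths of the chains do not affect this threshold.

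Chains of length one give the unconstrained problem. There, if $s\le p/4$, Proposition 1 shows that the same spike gives $\Pr(M_0\mid Y)\le e^{-cp/\sqrt n}$ for some $c>0$.

We have not optimized $c_1$ and $c_2$, which depend on the noise level. Gaussian designs with $p/n\to1$ are outside Corollary 1, because $\lambda/n$ then tends to zero.

## A Proof of Theorem 1

Put $u=\lambda\tau_0^2$, and let $L\ge1$ be a constant, to be fixed in Step 1. The letter $C$ denotes constants that depend on $b,\delta,\sigma_*$ and the prior of $\sigma^2$. Outside Step 1 they may also depend on $L$. They never depend on $C_0$, which is chosen last, so we may take $\rho$ and $q/u$ as small as needed. We write $\|\cdot\|_q$ for the $L^q$ norm, $\wedge$ for the minimum and $\triangle$ for the symmetric difference.

Let the $r$ columns of $O$ be an orthonormal basis of the column space of $X$. Put $Z=O'X$, $\mu=Z\beta^*$ and $O'Y=\mu+\varepsilon$. Then $ZZ'\succeq\lambda I_r$ and $Z'(ZZ')^{-1}Z=P$. The vector $\varepsilon\sim N(0,\sigma_*^2I_r)$ is independent of $\mathrm{RSS}=\|Y-OO'Y\|^2$. Suppressing the dependence on $\sigma$, define
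$$\Sigma_\gamma=\sigma^2I_r+Z\Gamma R\Gamma Z',\qquad a_\gamma=\Sigma_\gamma^{-1}\mu,\qquad h_\gamma=\mu'\Sigma_\gamma^{-1}\mu.$$
For all $\gamma$ and $\sigma$,
$$\Sigma_\gamma^{-1}\preceq(b/u)I\preceq I/(16q\sigma_*^2). \tag{7}$$

Let $\varphi(\cdot\,;V)$ be the $N(0,V)$ density. The posterior of $(\gamma,\sigma)$ is proportional to $\pi(\gamma)\varphi(\mu+\varepsilon;\Sigma_\gamma)\nu(d\sigma)$. Here $\nu$ is the prior of $\sigma$ multiplied by $\sigma^{-(n-r)}e^{-\mathrm{RSS}/(2\sigma^2)}$ and normalized.

Finally, for a family $\mathcal E$ of admissible models, let $W(\mathcal E)=\Pr(\gamma\in\mathcal E,\ \sigma^2\le Lu\mid Y)$, and put
$$\mathcal F=\{\zeta\text{ admissible}:\ \zeta\supseteq M_0,\ |\zeta|\le K\}.$$
Since $\ell\ge\log(1/\rho)$, condition (C3) gives $K=p$ or $K\ge C_0(s+1)$. Hence $M_0\in\mathcal F$.

We need four preparatory lemmas. The first combines two standard tools. One is convexity of a log partition function in its Gaussian argument (see, for instance, Chen, 2023). The other is Gaussian domination of log-concave perturbations (Brascamp and Lieb, 1976).

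**Lemma 1.** *Let $\kappa$ be a finite non-zero measure, and $A_\alpha$ a measurable family of symmetric matrices with $0\preceq A_\alpha\preceq I/(2\sigma_*^2)$. Put $S(x)=\int e^{-x'A_\alpha x/2}\kappa(d\alpha)$. Draw $\varepsilon\sim N(0,\sigma_*^2I)$, and then draw $\alpha$ from $e^{-\varepsilon'A_\alpha\varepsilon/2}\kappa(d\alpha)/S(\varepsilon)$. For every $\alpha$, every vector $a$ and every orthogonal projection $\Pi$ of rank $k$,*
$$\mathbb E(e^{a'\varepsilon}\mid\alpha)\le e^{\sigma_*^2\|a\|^2},\qquad\mathbb E\big(e^{\|\Pi\varepsilon\|^2/(8\sigma_*^2)}\mid\alpha\big)\le2^{k/2}.$$

*Proof.* The function $\tilde S(x)=e^{\|x\|^2/(4\sigma_*^2)}S(x)$ is a mixture of exponentials of convex quadratic forms. It is therefore log-convex, by Hölder's inequality. The density of $\varepsilon$ given $\alpha$ is proportional to $e^{-\|x\|^2/(4\sigma_*^2)}f(x)$, where $f(x)=e^{-x'A_\alpha x/2}/\tilde S(x)$ is bounded, even and log-concave. With $\xi\sim N(0,2\sigma_*^2I)$,
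$$\mathbb E(e^{a'\varepsilon}\mid\alpha)=e^{\sigma_*^2\|a\|^2}\,\frac{\mathbb Ef(\xi+2\sigma_*^2a)}{\mathbb Ef(\xi)}.$$
A convolution of log-concave functions is log-concave (Prékopa, 1973). So $x\mapsto\mathbb Ef(\xi+x)$ is even and log-concave, hence largest at zero. This proves the first bound.

Now apply the first bound with $a=\Pi N/(2\sigma_*)$, and average over an independent standard normal vector $N$. The left side becomes the second expectation in the lemma. The right side becomes $\mathbb Ee^{\|\Pi N\|^2/4}=2^{k/2}$. □

The second lemma compares each wrong model with a model in $\mathcal F$, in the manner of Peierls (1936). Its right side does not involve the noise.

**Lemma 2.** *For any map $\psi:\mathcal E\to\mathcal F$,*
$$\|W(\mathcal E)\|_q\le\sup e^{2q\sigma_*^2\|a_\zeta\|^2}\cdot\sup\sum_{\gamma\in\psi^{-1}(\zeta)}\frac{\pi(\gamma)}{\pi(\zeta)}\Big(\frac{\det\Sigma_\zeta}{\det\Sigma_\gamma}\Big)^{1/2}2^{|\gamma\triangle\zeta|\wedge r}\,e^{\Xi(\gamma,\zeta)},$$
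*where $\Xi(\gamma,\zeta)=(h_\zeta-h_\gamma)/2+4q\sigma_*^2\|a_\gamma\|^2$. Both suprema are over $\zeta\in\mathcal F$ and $\sigma^2\le Lu$.*

*Proof.* Condition on RSS. Use Lemma 1 with $\alpha=(\zeta,\sigma)$ ranging over $\zeta\in\mathcal F$ and $\sigma^2\le Lu$, with $A_\alpha=\Sigma_\zeta^{-1}$ and $\kappa=\pi(\zeta)\varphi(\mu;\Sigma_\zeta)\nu(d\sigma)$. Write $\langle\cdot\rangle$ for the average over $\alpha$ given $\varepsilon$.

The normalizing constant of the posterior is at least $S(\varepsilon)\langle e^{-a_\zeta'\varepsilon}\rangle\ge S(\varepsilon)/\langle e^{a_\zeta'\varepsilon}\rangle$. The unnormalized mass of the event defining $W(\mathcal E)$ is $S(\varepsilon)\langle\Phi\rangle$, where
$$\Phi=\sum_{\gamma\in\psi^{-1}(\zeta)}\frac{\pi(\gamma)\varphi(\mu;\Sigma_\gamma)}{\pi(\zeta)\varphi(\mu;\Sigma_\zeta)}\;e^{-a_\gamma'\varepsilon}\;e^{\varepsilon'(\Sigma_\zeta^{-1}-\Sigma_\gamma^{-1})\varepsilon/2}.$$
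Thus $W(\mathcal E)\le\langle e^{a_\zeta'\varepsilon}\rangle\langle\Phi\rangle$. The Cauchy–Schwarz and Jensen inequalities give
$$\|W(\mathcal E)\|_q\le\sup_\alpha\|e^{a_\zeta'\varepsilon}\|_{2q\mid\alpha}\ \sup_\alpha\|\Phi\|_{2q\mid\alpha},$$
where the norms on the right are conditional on $\alpha$. By Lemma 1,
$$\|e^{a_\zeta'\varepsilon}\|_{2q\mid\alpha}\le e^{2q\sigma_*^2\|a_\zeta\|^2},\qquad\|e^{-a_\gamma'\varepsilon}\|_{4q\mid\alpha}\le e^{4q\sigma_*^2\|a_\gamma\|^2}.$$

The matrices $\Gamma R\Gamma$ for $\gamma$ and $\zeta$ differ only in the rows and columns indexed by $\gamma\triangle\zeta$. So $\Sigma_\zeta^{-1}-\Sigma_\gamma^{-1}$ has rank $k\le(2|\gamma\triangle\zeta|)\wedge r$. By (7) it is at most $\Pi/(16q\sigma_*^2)$, where $\Pi$ projects onto its range. By Lemma 1, the last factor in each term of $\Phi$ has conditional $L^{4q}$ norm at most $2^{k/(8q)}\le2^{|\gamma\triangle\zeta|\wedge r}$.

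The Minkowski and Cauchy–Schwarz inequalities now give the stated bound. It does not depend on RSS. □

**Lemma 3.** *Let $\sigma^2\le Lu$, and put $h_*=\beta^{*\prime}R^{-1}\beta^*/\tau_1^2$.*

*(a) For disjoint sets $\zeta$ and $A$, the ratio $\det\Sigma_{\zeta\cup A}/\det\Sigma_\zeta$ is at most $(b\tau_1/\tau_0)^{2|A|}$. It is at least $(C\rho)^{-2|A|}$ if $|\zeta\cup A|\le K$.*

*(b) For every $\gamma$, we have $\det\Sigma_\gamma/\det\Sigma_\emptyset\ge(C\rho)^{-2(|\gamma|\wedge J)}$.*

*(c) If $\gamma\supseteq M_0$, then $h_\gamma\le h_*$. If $|\gamma\cup M_0|\le K$, there is $Q\ge0$ such that*
$$h_\gamma-h_*\ge Q/2-C,\qquad\|\beta^*_{M_0\setminus\gamma}\|^2\le CvQ,\qquad u\|a_\gamma\|^2\le C(1+Q).$$

*Proof.* We use two facts. The first is the ridge regression identity
$$x'Z'\Sigma_\gamma^{-1}Zx=\min_\theta\big\{\|Z(\Gamma\theta-x)\|^2/\sigma^2+\theta'R^{-1}\theta\big\}, \tag{8}$$
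with minimizer $\theta=R\Gamma Z'\Sigma_\gamma^{-1}Zx$.

For the second, let $d\in\mathbb R^p$ and $|U|\le K$, and regard $d_U$ as a vector padded with zeros. By (C2), $\|d_U\|^2\le b(p/r)\|Pd_U\|^2$. Also $\|Pd_U\|\le\|Zd\|/\sqrt\lambda+\|d_{U^c}\|$ and $1/\lambda\le L\tau_0^2/\sigma^2$. Hence
$$\|d_U\|^2\le2bLv\big(\|Zd\|^2/\sigma^2+\|d_{U^c}\|^2/\tau_0^2\big). \tag{9}$$

(a) Let $\theta\sim N(0,R)$ and $y\mid\theta\sim N(Z\Gamma\theta,\sigma^2I)$. The covariance of $\theta$ given $y$ is $\Omega_\gamma=(R^{-1}+\Gamma Z'Z\Gamma/\sigma^2)^{-1}$. Computing the determinant of the covariance of $(y,\theta_A)$ in two ways gives
$$\det\Sigma_\gamma\,\det(\Omega_\gamma)_{AA}=\det R_{AA}\,\det\mathrm{Cov}(y\mid\theta_A).$$
The right side is the same for $\gamma=\zeta$ and $\gamma=\zeta\cup A$. Moreover $\Omega_\gamma$ lies between $1/b$ and $b$ times its value for $R=I$. The ratio in (a) is therefore within a factor $b^{2|A|}$ of its value for $R=I$. With $\bar\Sigma_\gamma=\sigma^2I+Z\Gamma^2Z'$, that value is
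$$\det\big\{I+(\tau_1^2-\tau_0^2)Z_A'\bar\Sigma_\zeta^{-1}Z_A\big\}. \tag{10}$$
The upper bound follows from $Z'\bar\Sigma_\zeta^{-1}Z\preceq P/\tau_0^2$.

For the lower bound, let $x$ be supported on $A$. Let $\theta$ attain (8) for the model $\zeta$ with $R=I$, and put $d=\Gamma\theta-x$ and $U=\zeta\cup A$. Then $d_{U^c}=\tau_0\theta_{U^c}$ and $x_A=\tau_0\theta_A-d_A$. By (9) and $\tau_0^2\le v$, we get $\|x\|^2\le Cv\,x'Z'\bar\Sigma_\zeta^{-1}Zx$. Since $\tau_1^2-\tau_0^2\ge\tau_1^2/2$, (10) is at least $(C\rho)^{-2|A|}$.

(b) Take $A\subseteq\gamma$ with $|A|=|\gamma|\wedge J$, so that $\bar\Sigma_\gamma\succeq\bar\Sigma_A$. From $\bar\Sigma_\emptyset\preceq(L+1)\tau_0^2ZZ'$ we get $Z'\bar\Sigma_\emptyset^{-1}Z\succeq H/\{(L+1)v\}$. Now (10) and the determinant bound in (C2) prove (b) for $R=I$.

Passing to a general $R$ costs a factor of at most $b^{2|\gamma|}$, by the proof of (a). It also costs at most $b^{2r}$, because $\bar\Sigma_\gamma/b\preceq\Sigma_\gamma\preceq b\bar\Sigma_\gamma$. Since $|\gamma|\wedge r\le b(|\gamma|\wedge J)$, this factor is absorbed in $C$.

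(c) Put $\theta^*=\beta^*/\tau_1$. The first claim follows by taking $x=\beta^*$ and $\theta=\theta^*$ in (8).

For the rest, let $\theta$ attain (8) with $x=\beta^*$, and define
$$\xi=\theta-\theta^*,\quad d=\Gamma\theta-\beta^*,\quad T=M_0\setminus\gamma,\quad U=\gamma\cup M_0,\quad Q=\|Zd\|^2/\sigma^2+\xi'R^{-1}\xi.$$
Then $h_\gamma-h_*=Q+2\xi'R^{-1}\theta^*$ and $\|\xi\|^2\le bQ$. The vector $d$ equals $\tau_1\xi$ on $\gamma$, equals $\tau_0\xi$ on $U^c$, and equals $\tau_0\xi-(1-\tau_0/\tau_1)\beta^*$ on $T$. So (9) gives $\|d_U\|^2\le CvQ$, and hence
$$\|\xi_\gamma\|\le C\rho\sqrt Q,\qquad\|\theta^*_T\|\le C\rho\sqrt Q.$$
The second of these is the required bound on $\|\beta^*_T\|^2$.

Write $R^{-1}\theta^*=\theta^*+\omega$. By (C3), $\|\omega\|\le b$ and $\rho\|\theta^*\|\le b$. Therefore
$$|\xi'R^{-1}\theta^*|\le\|\omega\|\|\xi\|+\|\theta^*\|\|\xi_\gamma\|+\|\theta^*_T\|\|\xi\|\le C\sqrt Q+C\rho Q.$$
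For small $\rho$ this gives $h_\gamma-h_*\ge Q/2-C$.

Finally, $\Gamma Z'a_\gamma=R^{-1}\theta=\theta^*+\omega+R^{-1}\xi$. The diagonal of $\tau_0\Gamma^{-1}$ is at most $\rho$ on $\gamma$ and equals one elsewhere. Thus
$$\sqrt u\,\|a_\gamma\|\le\tau_0\|Z'a_\gamma\|\le\rho\|\theta^*\|+\|\theta^*_T\|+\|\omega\|+b\|\xi\|\le C(1+\sqrt Q).\qquad\square$$

For $\zeta\in\mathcal F$, part (c) forces $Q\le C$. So the first supremum in Lemma 2 is at most $C$. Since $h_\zeta\le h_*$ and $q/u$ is small, we also have
$$\Xi(\gamma,\zeta)\le C-\frac{\|\beta^*_{M_0\setminus\gamma}\|^2}{Cv}\ \text{ if }|\gamma\cup M_0|\le K,\qquad\Xi(\gamma,\zeta)\le\frac{h_*}2\le bD\ \text{ for all }\gamma. \tag{11}$$
The first bound uses $4q\sigma_*^2\|a_\gamma\|^2\le(1+Q)/8$. The second uses $4q\sigma_*^2\|a_\gamma\|^2\le h_\gamma/4$, which follows from (7).

The last lemma deals with the constraints. For a set $B$ of groups, let $\gamma^{-B}$ be obtained from $\gamma$ by deleting the groups in $B$ and all their descendants under the father relation. This operation preserves admissibility.

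**Lemma 4.** *Let $\zeta$ be admissible and $0<t\le e^{-b}$. For every group $k$ and every set $B$ of groups,*
$$\sum_{\gamma\supseteq G_k,\ \gamma^{-\{k\}}=\zeta}\frac{\pi(\gamma)}{\pi(\zeta)}t^{|\gamma\setminus\zeta|}\le e^bt\,o_k,\qquad\sum_{\gamma^{-B}=\zeta}\frac{\pi(\gamma)}{\pi(\zeta)}t^{|\gamma\setminus\zeta|}\le\exp\Big(e^bt\sum_{k\in B}o_k\Big). \tag{12}$$
*If $T\subseteq\zeta\cap M_0$ and $\zeta\setminus T$ is admissible, then $\pi(\zeta\setminus T)\le e^{\ell_0|T|}\pi(\zeta)$.*

*Proof.* Call a group $i$ *open* in $\gamma$ if $\gamma$ contains all groups in $F_i$ and none in $E_i$. Write $\pi(\gamma)=\prod_i\pi_i(\gamma)$, where $\pi_i$ is the conditional probability of the status of group $i$ given the earlier groups. For admissible $\gamma$, this factor is $w_i$ if $i$ is included, $1-w_i$ if $i$ is open and excluded, and $1$ otherwise.

Let $\mathcal D$ be the set of strict descendants of $k$, and take an admissible $\gamma$ in the first sum. Then $\pi_k(\gamma)/\pi_k(\zeta)=o_k$, and $\pi_i(\zeta)=1$ for $i\in\mathcal D$. For any other $i$, the ratio $\pi_i(\gamma)/\pi_i(\zeta)$ equals one unless $i$ is a rival of a group in $\gamma\setminus\zeta$. In that case it is at most $1/(1-w_i)\le e^{o_i}$. By (C1),
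$$\pi(\gamma)/\pi(\zeta)\le o_k\,e^{b|\gamma\setminus\zeta|}\prod_{i\in\mathcal D}\pi_i(\gamma).$$
We have $(e^bt)^{|\gamma\setminus\zeta|}\le e^bt$. Summing out the statuses in $\mathcal D$ in decreasing order of index shows that the products add up to at most one. This proves the first bound.

Adding the term $\gamma=\zeta$ gives the bound $1+e^bt\,o_k$ for $B=\{k\}$. Deleting the groups of $B$ one at a time gives the second bound.

For the last claim, consider the factors of $\pi(\zeta\setminus T)/\pi(\zeta)$. A group $k$ in $T$ contributes at most $1/w_k$. Any other group $i$ contributes at most one, unless it has a father in $T$, in which case it contributes at most $e^{o_i}$. □

Take $B$ to be the set of roots. Since $o_k\le bw_k\le b\log\{1/(1-w_k)\}$, we obtain
$$\sum_\gamma\frac{\pi(\gamma)}{\pi(\emptyset)}t^{|\gamma|}\le e^{Ctm},\qquad0<t\le e^{-b}. \tag{13}$$

We now prove the theorem.

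**Step 1: large values of $\sigma^2$.** In this step constants do not depend on $L$. We use the lower bound of Lemma 3(b) only at $\sigma^2=1\le u$, where it holds with $L=1$. Put $V_{\gamma\sigma}=\sigma^2I_n+X\Gamma R\Gamma X'$ and $\Delta_{\gamma\sigma}=(\det V_{\gamma\sigma})^{-1/2}$. At $\sigma=1$ we have $\det V_{\gamma\sigma}=\det\Sigma_\gamma$.

By Laurent and Massart (2000),
$$\mathbb P(\chi_n^2\ge n+2\sqrt{nx}+2x)\le e^{-x}. \tag{14}$$
So $\|Y-X\beta^*\|^2\le5\sigma_*^2n$ with probability at least $1-e^{-n}$, and we work on this event. For $1\le\sigma^2\le2$,
$$Y'V_{M_0\sigma}^{-1}Y\le2h_*+10\sigma_*^2n\le Cn,\qquad\Delta_{M_0\sigma}\ge2^{-n/2}(b\tau_1/\tau_0)^{-s}\Delta_{\emptyset1}.$$
Also $\pi(M_0)\ge e^{-s\ell_0}\pi(\emptyset)$ and $D\le bn$. Hence the marginal density of $Y$ is at least $C^{-n}\pi(\emptyset)\Delta_{\emptyset1}$.

For $\sigma^2>Lu$ and $L\ge1+b$, we have the two bounds
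$$\Delta_{\gamma\sigma}/\Delta_{\emptyset1}\le(C\rho)^{|\gamma|\wedge J},\qquad\Delta_{\gamma\sigma}/\Delta_{\emptyset1}\le C^nL^{-n/(2b)}.$$
The first follows from $\Delta_{\gamma\sigma}\le\Delta_{\gamma1}$ and Lemma 3(b). For the second, let $\lambda_i$ be the eigenvalues of $XX'$. Then
$$\frac{\det V_{\gamma\sigma}}{\det V_{\emptyset1}}\ge b^{-2n}\prod_{i=1}^n\frac{\sigma^2+\tau_0^2\lambda_i}{1+\tau_0^2\lambda_i}.$$
Each factor is at least one, and by (C2) at least $n/b$ of them are at least $L/(1+b)$.

Take the geometric mean of the two bounds, with weights $1-\delta/2$ and $\delta/2$. For small $\rho$ we have $(C\rho)^{1-\delta/2}\le t_0:=\rho^{1-\delta}$. By (13),
$$\Pr(\sigma^2>Lu\mid Y)\le C^nL^{-\delta n/(4b)}\big(e^{Ct_0m}+e^mt_0^J\big).$$
Condition (2) gives $e^mt_0^J\le1$ and $t_0m\le n\sqrt\rho\log(1/\rho)\le n$. We can therefore fix $L$ so large that
$$\Pr(\sigma^2>Lu\mid Y)\le e^{-3n}\quad\text{with probability at least }1-e^{-n}. \tag{15}$$

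**Step 2: large models.** Let $\mathcal E_1=\{\gamma:|\gamma\cup M_0|>K\}$. This family is empty if $K=p$. Otherwise $K\ge C_0(s+1)$, so its members have $|\gamma|>K/2$.

Apply Lemma 2 with $\psi\equiv M_0$. Use (11), Lemma 3(a,b), the bound $\pi(M_0)\ge e^{-s\ell_0}\pi(\emptyset)$, and $|\gamma\triangle M_0|\wedge r\le s+b(|\gamma|\wedge J)$. This gives
$$\|W(\mathcal E_1)\|_q\le Ce^{CD}\sum_{|\gamma|>K/2}\frac{\pi(\gamma)}{\pi(\emptyset)}(C\rho)^{|\gamma|\wedge J}.$$
By (13) with $t=\sqrt\rho$, the terms with $|\gamma|\le J$ add up to at most $(C\sqrt\rho)^{K/2}e^{Cm\sqrt\rho}$. By (2), the others add up to at most $e^m(C\rho)^J\le(C\rho^\delta)^J$. For large $C_0$, condition (C3) then yields
$$\|W(\mathcal E_1)\|_q\le Ce^{C(D+m\sqrt\rho)}\rho^{\delta K/4}\le C\rho^{\delta K/8}\le C\rho.$$

**Step 3: models that miss part of $M_0$.** Let $\mathcal E_2=\{\gamma\not\supseteq M_0:|\gamma\cup M_0|\le K\}$. For $\gamma\in\mathcal E_2$ put $T=M_0\setminus\gamma$, and let $B_T$ be the set of rivals of the groups in $T$. Define $\psi(\gamma)=\gamma^{-B_T}\cup M_0$.

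Since $M_0$ is admissible, none of its groups belongs to $B_T$ or descends from a member of $B_T$. So $\zeta=\psi(\gamma)$ satisfies $\zeta\setminus T=\gamma^{-B_T}$. It contains all required fathers and no two rivals, and hence $\zeta\in\mathcal F$.

Fix $\zeta$ and $T$, and write $A=\gamma\setminus\zeta$. Applying Lemma 3(a) twice, through the model $\zeta\setminus T$, gives
$$(\det\Sigma_\zeta/\det\Sigma_\gamma)^{1/2}\,2^{|\gamma\triangle\zeta|}\le(2b\tau_1/\tau_0)^{|T|}(C\rho)^{|A|}.$$
We have $\sum_{k\in B_T}o_k\le b|T|$. By Lemma 4, the sum of $(C\rho)^{|A|}\pi(\gamma)/\pi(\zeta)$ over the models with this $\zeta$ and $T$ is at most $e^{(\ell_0+1)|T|}$.

The set $M_0\setminus T=M_0\cap\gamma$ is admissible, so (C4) applies in (11). For large $C_0$,
$$\|W(\mathcal E_2)\|_q\le C\sum_{\emptyset\ne T\subseteq M_0}\Big(\frac{2b\tau_1}{\tau_0}\,e^{\ell_0+1-C_0\ell/C}\Big)^{|T|}\le C\big\{(1+e^{-\ell})^s-1\big\}\le C\rho.$$
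The last inequality uses $se^{-\ell}\le\tau_0/\tau_1\le\rho$.

**Step 4: one false group.** For $G_k$ outside $M_0$, let $\mathcal E_{3,k}=\{\gamma\in\mathcal F:\gamma\supseteq G_k\}$ and $\psi(\gamma)=\gamma^{-\{k\}}\in\mathcal F$. Lemma 2, Lemma 3(a), (11) and the first bound in (12) give
$$\|W(\mathcal E_{3,k})\|_q\le C\sup_\zeta\sum_{\gamma\in\psi^{-1}(\zeta)}\frac{\pi(\gamma)}{\pi(\zeta)}(C\rho)^{|\gamma\setminus\zeta|}\le Cw_k\rho.$$

**Conclusion.** The maximum in (3) is at most
$$\Pr(\sigma^2>Lu\mid Y)+W(\mathcal E_1\cup\mathcal E_2)+\max_kW(\mathcal E_{3,k}).$$
So (3) follows from (15), Steps 2–4 and Markov's inequality for $q$-th moments. Taking $t=1/5$ gives (4), because $e^{-3}+2/5<1/2$.

In an admissible strict superset of $M_0$, the extra group of smallest index belongs to $\partial$. Hence $1-\Pr(M_0\mid Y)$ is bounded by the last display with the maximum replaced by a sum over $\partial$. Taking expectations gives (5). □

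## B Proof of Theorem 2

Here $c$ and $C$ are positive constants that do not depend on $n$. We use the following bound of Davidson and Szarek (2001). For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie in
$$[\sqrt N-\sqrt k-x,\ \sqrt N+\sqrt k+x]\quad\text{with probability at least }1-2e^{-x^2/2}. \tag{16}$$
We also use the Chernoff bound $\mathbb P(\chi^2_k\le xk)\le(ex)^{k/2}$.

Since $p\ge m$, we have $p/n\to\infty$. By these two bounds and (14), with probability tending to one,
$$XX'\succeq pI/2,\qquad1\le\|X_j\|^2\le8n\ \text{ for all }j,\qquad\|Y\|^2\le Cn\tau_1^2.$$
We work on this event.

**A monotonicity property.** If $0\prec V_0\preceq V_1$ and $Y'V_0^{-1}Y\le1/2$, then
$$\varphi(Y;V_1)\le\varphi(Y;V_0)\,(\det V_0/\det V_1)^{1/4}. \tag{17}$$
To see this, move along the segment from $V_0$ to $V_1$, and put $B=V_1-V_0$. At a point $V$, the derivative of $\log\varphi(Y;V)$ is
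$$-\tfrac12\operatorname{tr}(V^{-1}B)+\tfrac12Y'V^{-1}BV^{-1}Y\le-\tfrac12(1-Y'V^{-1}Y)\operatorname{tr}(V^{-1}B)\le-\tfrac14\operatorname{tr}(V^{-1}B).$$
Integrating gives (17).

It suffices to show that every root has inclusion probability below $1/2$. Fix a root $k$. Given the other $\eta_i$, let $\gamma_0$ and $\gamma_1$ be the models obtained with $\eta_k=0$ and $\eta_k=1$. There are no anti-hierarchical constraints, so $\gamma_0\subset\gamma_1$.

Let $V_0\preceq V_1$ be the corresponding matrices $\sigma^2I+X\Gamma^2X'$, and put $f_i=\varphi(Y;V_i)$. Write $E_0$ for the prior expectation over $\sigma$ and the other $\eta_i$. We must show that
$$E_0\{(1-w_k)f_0-w_kf_1\}>0. \tag{18}$$
If $\tau_0>\tau_1/2$, then $V_0\succeq p\tau_1^2I/8$. In that case (17) gives $f_1<f_0$ for large $n$, and (18) follows. From now on let $\tau_0\le\tau_1/2$.

**Most models are well spread.** Choose one variable in each root, and let $A(\gamma)$ be the set of chosen variables contained in $\gamma$. Fix $\epsilon>0$ with $1-2\epsilon>1/(1+\delta)$.

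For $0<t\le1/2$, the prior mean of $t^{|A(\gamma)|}$ is $\prod_{i\text{ root}}(1-w_i+tw_i)\le e^{-m+2tm}$. Fix $t$ with $2t+t\log(1/t)\le\epsilon$. Markov's inequality gives $\pi(|A(\gamma)|<tm)\le e^{-(1-\epsilon)m}$.

Now take a fixed set $A$ of $\lceil tm\rceil$ columns and a small constant $\kappa>0$. By (16), $\|X_A\|\le4\sqrt m$ except with probability $2e^{-2m}$. For a fixed unit vector $a$,
$$\mathbb P(\|X_A'a\|^2\le4\kappa m)\le(4e\kappa/t)^{tm/2}\le e^{-2m}.$$
The unit sphere has a $\sqrt\kappa/4$-net with at most $(1+8/\sqrt\kappa)^n=e^{o(m)}$ points. It follows that $\mathbb P\{\lambda_{\min}(X_AX_A')\le\kappa m\}\le e^{-m}$ for large $n$.

Define $\mathcal B=\{\gamma:\lambda_{\min}(X_{A(\gamma)}X_{A(\gamma)}')\le\kappa m\}$. Then $\mathbb E\pi(\mathcal B)\le2e^{-(1-\epsilon)m}$. So $\pi(\mathcal B)\le e^{-(1-2\epsilon)m}$ with probability tending to one.

**The remaining models have little mass.** Let $\mathcal M$ be the contribution of $\mathcal B$ to the marginal density of $Y$. With probability tending to one,
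$$\mathcal M\le C^n(1+p\tau_0^2)^{-n/2}\pi(\mathcal B).$$
If $p\tau_0^2\ge1$, this holds because every covariance matrix is at least $(1+p\tau_0^2)I/4$. Otherwise, note that given $X$ the function $\mathcal M$ integrates to $\pi(\mathcal B)$, and the true density of $Y$ is at most $C^n$. Thus $\mathbb E(\mathcal M\mid X)\le C^n\pi(\mathcal B)$, and Markov's inequality applies.

Put $\Lambda=(1+p\tau_0^2+m\tau_1^2)^{-n/2}$. By (6),
$$(1+p\tau_0^2)^{-n/2}/\Lambda\le(1+m/n)^{n/2}e^{m/(1+\delta)}.$$
Since $m/n\to\infty$, the choice of $\epsilon$ gives $\mathcal M\le e^{-cm}\Lambda$ for large $n$.

**Conclusion.** If $\gamma_1\notin\mathcal B$, then $V_0\succeq\tau_1^2(\kappa m-8n)I$. So (17) applies for large $n$, and $f_1\le f_0$. Since $w_k\le1/2$, the left side of (18) is at least
$$\tfrac12E_0\{(f_0-f_1)1_{\gamma_1\notin\mathcal B}\}-\mathcal M.$$

Restrict this expectation to the event $\{\gamma_0\notin\mathcal B,\ |\gamma_0|\le2bm,\ \sigma^2\le1\}$, which implies $\gamma_1\notin\mathcal B$. The first requirement fails with prior probability at most $2\pi(\mathcal B)$, and the second with prior probability at most $1/2$. The third is independent of both. So the event has prior probability at least $c$.

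On this event, $\operatorname{tr}V_0\le Cn(1+p\tau_0^2+m\tau_1^2)\le Cnp\tau_1^2$. The arithmetic–geometric mean inequality gives $f_0\ge C^{-n}\Lambda$. For $j\in G_k$,
$$\det V_1/\det V_0\ge1+(\tau_1^2-\tau_0^2)\|X_j\|^2/\operatorname{tr}V_0\ge1+c/(np).$$
By (17), the left side of (18) is at least $\Lambda\{C^{-n}/(np)-e^{-cm}\}$. This is positive for large $n$, because $\log p\le n=o(m)$. The events for $(X,Y)$ and the constants do not depend on $k$, so (18) holds for all roots at once. □

## C Remaining proofs

**Lemma 5.** *Let the rows of $X$ be independent $N(0,\Psi)$, with the eigenvalues of $\Psi$ bounded away from zero and infinity. Let $p/n$ be bounded away from one, $\log p\le n$ and $0<\delta\le1/2$. There is a constant $b$ such that, with probability tending to one, $\lambda\ge\max(n,p)/b$ and (C2) holds. One may take $K=J=p$ if $p<n$. If $p>n$, one may take*
$$K=\Big\lfloor\frac n{b\log(ep/n)}\Big\rfloor,\qquad J=\lfloor(1-\delta)n\rfloor.$$

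*Proof.* By (16), with probability tending to one all non-zero eigenvalues of $X'X$ are of order $\max(n,p)$. This gives the bound on $\lambda$ and the first part of (C2). If $p<n$, then $H=I$ and the proof is complete.

If $p>n$, then $H\succeq X'X/(Cn)$. For each set $A$ we can write $X_A=N_A\Psi_{AA}^{1/2}$ with $N_A$ standard Gaussian. For large $b$ we have $K\le n/16$ and $\log\binom pK\le n(2+\log b)/b\le n/64$. Then (16) with $x=\sqrt n/4$, and a union bound over $|A|=K$, give the eigenvalue condition.

For $|A|=k\le J$, the determinant $\det(N_A'N_A)$ is a product of $k$ independent chi-square variables, each with $d\ge\delta n$ degrees of freedom. Put $\theta=\delta n/4$. The formula for negative moments and Stirling's formula give $\mathbb E(\chi_d^2/n)^{-\theta}\le C^\theta$. Hence, for a small constant $x$,
$$\mathbb P\{\det(N_A'N_A/n)\le x^k\}\le(Cx)^{\theta k}\le e^{-2nk}.$$
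There are at most $e^{nk}$ sets of size $k$. Summing over $k\ge1$ gives the determinant condition. □

**Proof of Corollary 1.** Choose $\delta\le1/2$ with $\limsup m/(n\log n)<(1-\delta)^2/2$. Take $K$ and $J$ from Lemma 5. Enlarge $b$ so that Lemma 5 and (C1) hold and $\|(R^{-1}-I)\beta^*\|\le b\tau_1/2$. Let $C_0$ be given by Theorem 1, and put $q=2c_0+1$ and $c_1=bC_0q$.

Then $\lambda\tau_0^2\ge C_0q$, $v=c_1/n$ and $\log(1/\rho)=\frac12\log n+O(1)$. Consequently $\ell=O(\log n)$, $D=o(n)$, $m\sqrt\rho=o(n)$ and $\rho\|\beta^*\|\to0$. If $p>n$, then $K\log(1/\rho)$ is at least a constant multiple of $n$. So (C3) holds for large $n$.

Condition (2) holds by the choice of $\delta$ if $p>n$, and by $m\le p\log b$ if $p<n$. Condition (C4) holds if $c_2$ is large. Applied conditionally on $X$, the bound (4) is $O(n^{c_0-q/2})$, which tends to zero. □

**Proof of Proposition 1.** Since $\operatorname{tr}H=p$, at least $p/4$ indices outside $M_0$ have $H_{jj}\le2$. Let $A$ be any set of such indices. Then $\Sigma_{M_0\cup A}\succeq\Sigma_{M_0}$, and (10) with Hadamard's inequality gives
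$$\det\Sigma_{M_0\cup A}/\det\Sigma_{M_0}\le\prod_{j\in A}(1+H_{jj}/\rho^2)\le(2/\rho)^{2|A|}$$
for every $\sigma$. The posterior odds of $M_0\cup A$ against $M_0$ are therefore at least $(w\rho/2)^{|A|}$. Summing over $A$ gives
$$\Pr(M_0\mid Y)\le(1+w\rho/2)^{-p/4}\le e^{-pw\rho/12}.\qquad\square$$

**Proof of Proposition 2.** Let $\hat\beta$ be the least squares estimator. The posterior weight of $\gamma$ is proportional to
$$\pi(\gamma)\int\varphi\big(\hat\beta;\ \Gamma R\Gamma+\sigma^2(X'X)^{-1}\big)\,\nu(d\sigma).$$
Under $\nu$, the variance $\sigma^2$ is inverse gamma with shape $n/2+O(1)$ and scale $\mathrm{RSS}/2+O(1)$. The integrand is at most $C(n/\sigma^2)^{p/2}$. So the values $\sigma^2\notin[\sigma_*^2/2,2\sigma_*^2]$ contribute $O_{\mathbb P}(e^{-cn})$.

For the other values of $\sigma^2$, put $d^2=\tau_0^2+1/n$, which tends to zero. The covariance matrix is within constant factors of the diagonal matrix with entries $1$ on $\gamma$ and $d^2$ elsewhere. Since $\hat\beta-\beta^*=O_{\mathbb P}(n^{-1/2})$, the weight of $M_0$ has exact order $d^{s-p}$ in probability.

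A strict superset of $M_0$ has weight $O(d^{s+1-p})$. Any other admissible model omits a non-zero coefficient, and has weight $O_{\mathbb P}(d^{-p}e^{-c/d^2})$. There are finitely many models, so $\Pr(M_0\mid Y)\to1$ in probability. □
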